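# Stability and viscosity solutions in mean field type differential games: a sharp Hölder threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic zero-sum mean field type differential games on the torus $\mathbb T^d$ with a terminal payoff, compact control sets, Lipschitz dynamics and Isaacs' condition. We compare Krasovskii–Subbotin stability with the viscosity inequalities for the Isaacs equation, tested by smooth functions of the probability. The two are equivalent for continuous functions whose modulus of continuity in the metric $W_2$ is $o(r^{2/3})$. This gives a comparison principle in that class without convexity or noise. The threshold is sharp for every $d\ge2$: there are games with a polynomial payoff whose Isaacs equation has a $2/3$-Hölder viscosity solution different from the value. For $d=1$ the equivalence and the comparison principle hold for all continuous functions.

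**MSC:** 49N70, 49L25, 35F21, 35R15.

## 1. Introduction

In a mean field type differential game, two opponents steer a continuum of identical agents, and the position of the game is the distribution of the agents. Averboukh [1] carried the feedback theory of Krasovskii and Subbotin [15] over to this setting. Its basic objects are the $u$- and $v$-stable functions, which bound the value and generate suboptimal strategies. In [2] he characterized stability by inequalities for directional derivatives.

In finite dimensions there is a third description. A function is $u$-stable exactly when it is a viscosity supersolution of the Isaacs equation; see Subbotin [20], and Lions and Souganidis [16] for Lipschitz functions. Thus stability can be checked with smooth test functions. We ask whether this remains true in the space of probabilities.

The difficulty is the splitting of mass. Stability allows a player to give different controls to agents located at the same point, and the directions used in [2] are accordingly distributions of velocities. A smooth test function assigns a single momentum to each point. When the Hamiltonian is neither convex nor concave, the inequality for an averaged momentum does not control the inequality for its parts.

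Several uniqueness theories avoid this difficulty by using more tests. One can lift the equation to a Hilbert space of random variables, as Cosso and Pham [9] do for games, or use subdifferentials whose elements are plans [4, 7]. The information lost with smooth tests is discussed in [5, Section 12.2]. In the presence of diffusion one can add an entropy to the test function [6, 11]. Results with smooth tests use additional structure: a control representation in [8], Lipschitz continuity in a negative Sobolev norm in [18]. The closest result known to us is due to Daudin, Jackson and Seeger [10]. They prove comparison with smooth tests for nonconvex Hamiltonians when the individual noise is nondegenerate, and they point out that their method does not reach degenerate noise [10, Section 1.4].

We answer the question for the noiseless games of [1, 2]. A viscosity supersolution is $u$-stable provided that moving a mass $h$ over a distance $h$ changes it by $o(h)$. This covers Hölder functions of any exponent greater than $2/3$ with respect to $W_2$. If $o(h)$ is replaced by $O(h)$, then for every $d\geq 2$ there are games in which even uniqueness fails. For $d=1$ continuity suffices. All statements apply equally to the viscosity solutions defined through Wasserstein subdifferentials in [12, 13]. The proof uses the positive homogeneity of the Hamiltonian, and we make no claim about games with running costs.

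Section 2 recalls the game and defines viscosity solutions. The results are stated in Section 3. Sections 4 and 5 contain the main argument, an induction on the number of controls that may be used at one point. Sections 6 and 7 complete the proof of the equivalence, and Section 8 constructs the second solution.

## 2. Preliminaries

We use the following notation.

- $\mathbb T^d\triangleq\mathbb R^d/\mathbb Z^d$, with distance $\|x-y\|$. The closed ball of radius $c$ in $\mathbb R^d$ is $\mathbb B_c$.
- $\mathcal P$ is the compact space of probabilities on $\mathbb T^d$, with the Wasserstein metrics $W_p$. The mass of a nonnegative measure $\mu$ is $|\mu|$.
- $d_P$ is the Prokhorov metric. By Strassen's theorem [19], $d_P(m,m')$ is the least $r$ for which some random variables $X\sim m$, $X'\sim m'$ satisfy $\mathbb P(\|X-X'\|>r)\le r$. Hence
$$W_1\le(1+\sqrt d)\,d_P,\qquad d_P\le W_p^{p/(p+1)}.\tag{1}$$
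- $\sigma(s)\triangleq\sin^2(\pi s/2)$ for $s\in[0,1]$, and $\sigma(s)\triangleq1$ for $s\ge1$. Notice that $0\le\sigma'\le\pi\sqrt{1-\sigma}$.

### 2.1. The game and stable functions

Each agent obeys
$$\dot x(t)=f(t,x(t),m(t),u(t),v(t)),\qquad t\in[0,T],\quad u(t)\in U,\quad v(t)\in V,$$
where $m(t)$ is the distribution of the agents. The first player minimizes $g(m(T))$ and the second maximizes it. Throughout, we keep the assumptions of [1, 2]:

1. $U$ and $V$ are compact metric spaces;
2. $f$ and $g$ are continuous;
3. $f$ is $L$-Lipschitz in $x$ and in $m$, the latter with respect to $W_2$;
4. $\min_u\max_v\langle p,f\rangle=\max_v\min_u\langle p,f\rangle$ for all $t,x,m$ and $p\in\mathbb R^d$.

Let $R\ge1$ bound $\|f\|$, and let $\varpi$ be a modulus of continuity of $f$ in $t$. Put
$$H_v(t,x,m,p)\triangleq\min_{u\in U}\langle p,f(t,x,m,u,v)\rangle,\qquad H\triangleq\max_{v\in V}H_v,$$
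$$F_2(t,x,m,v)\triangleq\operatorname{co}\{f(t,x,m,u,v):u\in U\}.$$
The functions $H_v$ and $H$ are positively homogeneous and $R$-Lipschitz in $p$, and $H_v$ is concave in $p$.

**Definition 1.** A continuous function $\psi:[0,T]\times\mathcal P\to\mathbb R$ is *$u$-stable* if the following holds. For all $0\le s<r\le T$ and every probability $\beta$ on $\mathbb T^d\times V$, there is a random pair $(x(\cdot),v)$ with $(x(s),v)\sim\beta$ such that
$$\dot x(t)\in F_2(t,x(t),m(t),v)\ \text{ a.e. on }[s,r],\qquad \psi(r,m(r))\le\psi(s,m(s)),$$
where $m(t)\triangleq\operatorname{Law}x(t)$. The function $\psi$ is *$v$-stable* if $-\psi$ is $u$-stable for the game with the players interchanged.

This is the formulation by differential inclusions from [2, Section 4], except that we state terminal conditions separately. We need two known results.

**Theorem A** ([1, Theorems 1, 2]). *The game has a value $\Gamma$ in feedback strategies. It is continuous, $u$-stable and $v$-stable, and $\Gamma(T,\cdot)=g$. If $\psi$ is $u$-stable and $\psi(T,\cdot)\ge g$, then $\psi\ge\Gamma$. If $\psi$ is $v$-stable and $\psi(T,\cdot)\le g$, then $\psi\le\Gamma$.*

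Write $\Theta^\tau(x,v,w)\triangleq x+\tau w$. The sufficiency part of the main theorem of [2] contains the following criterion.

**Theorem B** ([2, Section 3]). *Let $\psi$ be continuous and $c>0$. Suppose that for each $s<T$ and each probability $\beta$ on $\mathbb T^d\times V$, with first marginal $m$, there are numbers $\tau_n\downarrow0$ and probabilities $\eta_n\to\eta$ on $\mathbb T^d\times V\times\mathbb B_c$ such that:*

- *the $(x,v)$-marginal of every $\eta_n$ is $\beta$;*
- *$w\in F_2(s,x,m,v)$ for $\eta$-a.e. $(x,v,w)$;*
- *$\psi(s+\tau_n,\Theta^{\tau_n}{}_\#\eta_n)\le\psi(s,m)+o(\tau_n)$.*

*Then $\psi$ is $u$-stable.*

### 2.2. Viscosity solutions

A *test function* is a function $\Phi(t,m)$ such that $\Phi$, $\partial_t\Phi$, the flat derivative $\frac{\delta\Phi}{\delta m}(t,m,x)$ and $D_m\Phi\triangleq\nabla_x\frac{\delta\Phi}{\delta m}$ exist and are continuous. If $X\sim m$ and $Y$ is a random vector, then
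$$\Phi(t',\operatorname{Law}(X+Y))=\Phi(t,m)+\partial_t\Phi(t,m)(t'-t)+\mathbb E\langle D_m\Phi(t,m,X),Y\rangle+o(|t'-t|+\|Y\|_{L^2}).\tag{2}$$
A *polynomial* is a real polynomial in $t$ and finitely many Fourier coefficients of $m$. The Isaacs equation is $\mathcal E\psi=0$, where
$$\mathcal E\Phi(t,m)\triangleq\partial_t\Phi(t,m)+\int H(t,x,m,D_m\Phi(t,m,x))\,m(dx).$$

**Definition 2.** A continuous function $\psi$ is a *viscosity supersolution* if $\mathcal E\Phi(t,m)\le0$ whenever $\Phi$ is a test function and $\psi-\Phi$ has a local minimum at $(t,m)\in(0,T)\times\mathcal P$. It is a *subsolution* if $\mathcal E\Phi\ge0$ at such local maxima. It is a *solution* if it has both properties.

A minimum at $(t,m)$ becomes strict if we subtract $(t'-t)^2+\sum_n2^{-\|n\|}|\hat m'(n)-\hat m(n)|^2$ from $\Phi(t',m')$. This leaves the derivatives at $(t,m)$ unchanged. Consequently, uniform limits of supersolutions are supersolutions. So are finite minima.

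The next proposition shows that the choice among the usual smooth or intrinsic tests does not matter. Let $T_m$ be the closure of the smooth gradients in $L^2(m;\mathbb R^d)$. As in [12, 13], call $(a,\xi)\in\mathbb R\times T_m$ a *subgradient* of $\psi$ at $(t,m)$ if
$$\psi(t',m')\ge\psi(t,m)+a(t'-t)+\inf\mathbb E\langle\xi(X),Y\rangle-o(|t'-t|+W_2(m,m')).$$
The infimum is over $X\sim m$ and $Y$ with $X+Y\sim m'$ and $\|Y\|_{L^2}=W_2(m,m')$.

**Proposition 1.** *For a continuous $\psi$ the following are equivalent:*

1. *$\psi$ is a viscosity supersolution;*
2. *the inequality of Definition 2 holds for polynomial $\Phi$;*
3. *$a+\int H(t,x,m,\xi(x))\,m(dx)\le0$ for every subgradient $(a,\xi)$ at every $(t,m)\in(0,T)\times\mathcal P$.*

*Proof.* Clearly 1 implies 2, and 3 implies 1 by (2).

Assume 2. Let $\Phi$ be a test function and $k_N$ the Fejér kernel. The functions $\Phi(t,m*k_N)$ converge to $\Phi$ uniformly, together with $\partial_t$ and $D_m$. Each is a $C^1$ function of $t$ and of finitely many Fourier coefficients, which range over a convex body. Hence polynomials approximate $\Phi$ in the same sense. Passing to the limit near a strict minimum gives 1.

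Assume 1, and let $(a,\xi)$ be a subgradient at $(t,m)$. Take a smooth $\phi$ with $\|\xi-\nabla\phi\|_{L^2(m)}<\delta$. Then
$$\psi(t',m')-at'-\int\phi\,dm'+2\delta\big(|t'-t|+W_2(m',m)\big)$$
has a strict local minimum at $(t,m)$. We smooth the last term as in [8]. Let $\lambda_N$ be a mollification, at scale $1/N$, of $(x_1,\dots,x_N)\mapsto W_2(\frac1N\sum\delta_{x_i},m)$. Since $\sum_i\|\nabla_i\lambda_N\|\le1$, the test function $\Lambda_N(m')\triangleq\int\lambda_N\,d(m')^{\otimes N}$ satisfies $\int\|D_m\Lambda_N\|\,dm'\le1$. Moreover, $\Lambda_N\to W_2(\cdot,m)$ uniformly. Mollifying $|t'-t|$ as well and letting $N\to\infty$, we get
$$a+\int H(t,x,m,\nabla\phi)\,dm\le2\delta(1+R).$$
Letting $\delta\to0$ gives 3. ∎

We also use a standard fact about functions of one variable [3, Chapter II].

**(M)** Let $e$ be continuous on $[a,b]$. Suppose that $\theta'(t)\le c$ whenever $\theta\in C^1$ and $e-\theta$ has a local minimum at $t\in(a,b)$. Then $e(b)\le e(a)+c(b-a)$.

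## 3. Main results

For $h>0$, let $\Omega_\psi(h)$ be the supremum of $|\psi(t,\operatorname{Law}X)-\psi(t,\operatorname{Law}X')|$ over all $t$ and all $X,X'$ with
$$\|X-X'\|\le h\ \text{ a.s.},\qquad\mathbb P(X\ne X')\le h.$$
Our regularity condition is
$$\Omega_\psi(h)=o(h)\quad\text{as }h\downarrow0.\tag{R}$$
The laws of such $X,X'$ are at $W_p$-distance at most $h^{1+1/p}$. Thus (R) holds if, uniformly in $t$, the function $\psi(t,\cdot)$ has a modulus of continuity $o(r^{p/(p+1)})$ in $W_p$ for some $p\in[1,\infty)$. For $W_2$ the exponent is $2/3$.

**Theorem 1.** *Let $\psi:[0,T]\times\mathcal P\to\mathbb R$ be continuous. Assume that $\psi$ satisfies (R) or that $d=1$. Then $\psi$ is $u$-stable if and only if it is a viscosity supersolution, and it is $v$-stable if and only if it is a viscosity subsolution.*

**Corollary 1.**

1. *Let $\psi_1$ be a viscosity supersolution and $\psi_2$ a viscosity subsolution, with $\psi_2(T,\cdot)\le g\le\psi_1(T,\cdot)$. If both satisfy (R), or if $d=1$, then $\psi_2\le\Gamma\le\psi_1$.*
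2. *If $g$ has a modulus of continuity $o(r^{2/3})$ in $W_2$, then $\Gamma$ is the unique viscosity solution with terminal value $g$ that satisfies (R).*
3. *If $d=1$, then $\Gamma$ is the unique continuous viscosity solution with terminal value $g$.*

For $d\ge2$, condition (R) cannot be weakened to $\Omega_\psi(h)=O(h)$.

**Theorem 2.** *Let $f$ depend only on $(u,v)$. Assume that $H(p)<0$ for all $p\ne0$ and that $H$ is not concave. Then for every $T>0$ there are a polynomial payoff $g$ and a viscosity solution $\psi\ne\Gamma$ with $\psi(T,\cdot)=g$ such that*
$$|\psi(t,m)-\psi(t',m')|\le C\big(|t-t'|+d_P(m,m')\big)\le C\big(|t-t'|+W_2(m,m')^{2/3}\big).$$

For every $d\ge2$ the hypotheses hold for
$$\dot x=u+v,\qquad \|u\|\le2,\qquad v\in[-e_1,e_1].$$
Indeed, $H(p)=|p_1|-2\|p\|$, and $H(e_2\pm e_1)=1-2\sqrt2>H(e_2)$. By (1), the same example shows that the exponent $p/(p+1)$ is sharp for each $W_p$.

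## 4. Labeled populations

In Sections 4–6 we fix a viscosity supersolution $\psi$. We test it against populations whose agents carry labels.

**Definition 3.** Let $I$ be a finite set of labels, $\Delta\subset(0,T)$ a compact interval, and $t_*$ an interior point of $\Delta$. For $l\in I$, let $\varphi_l\in C^1(\Delta\times\mathbb T^d)$ and let $\mu_l$ be a nonnegative measure, with $m_*\triangleq\sum_l\mu_l\in\mathcal P$. A *competitor* is a pair $(t,\nu)$, where $t\in\Delta$ and $\nu=(\nu_l)$ is a family of nonnegative measures with $|\nu_l|=|\mu_l|$. Write $\bar\nu\triangleq\sum_l\nu_l$. The data form a *contact* if $(t_*,\mu)$ minimizes
$$J(t,\nu)\triangleq\psi(t,\bar\nu)-\sum_l\int\varphi_l(t,x)\,\nu_l(dx)$$
among all competitors. We call $\varphi_l$ the *potential* of the label $l$.

Labels of zero mass can be discarded. The following operations also turn a contact into a contact.

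- *Splitting.* Write $\mu_l$ as a finite sum of nonnegative measures, each with potential $\varphi_l$.
- *Merging.* If some labels have $\mu_l=a_l\mu'$ with $a_l\geq0$ and $\sum a_l=1$, replace them by one label with measure $\mu'$ and potential $\sum a_l\varphi_l$. Indeed, a measure $\nu'$ for the new label gives measures $a_l\nu'$ for the old ones, with the same value of $J$.
- *Rebalancing.* Add $a_l(t-t_*)$ to $\varphi_l$, where $\sum a_l|\mu_l|=0$.

Put
$$\mathcal L_v\varphi(t,x,m)\triangleq\partial_t\varphi(t,x)+H_v(t,x,m,\nabla\varphi(t,x)).$$
This expression is concave in $\varphi$. It also has the invariance familiar from level set equations: for every nondecreasing $\chi\in C^1(\mathbb R)$,
$$\mathcal L_v(\chi\circ\varphi)=\chi'(\varphi)\,\mathcal L_v\varphi.\tag{3}$$

For $k\ge1$ consider the following property of $\psi$.

**$(\mathrm C_k)$** For every contact and all Borel maps $v_l:\mathbb T^d\to V$, $l\in I$, of which at most $k$ are distinct,
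$$\sum_l\int\mathcal L_{v_l(x)}\varphi_l(t_*,x,m_*)\,\mu_l(dx)\le0.\tag{4}$$

Labels that use the same map are said to have the same *color*. Thus $(\mathrm C_k)$ lets the second player use $k$ controls at one point. We shall prove it for all $k$. First we put a possible violation into a normal form.

**Lemma 1.** *Suppose that $(\mathrm C_k)$ fails. Then there is a contact with two kinds of labels: main labels $(c,i)$, where $c$ runs over finitely many cells and $i$ is one of $k$ colors, and residual labels. Some pairs $(c,i)$ may be absent. There are also controls $v_{c,i}\in V$, smooth functions $q_c\ge0$ on $\Delta\times\mathbb T^d$, and positive numbers $\gamma,M,\lambda,\rho$ with the following properties, where*
$$Q_c\triangleq\{q_c\le2\rho\},\qquad z_{c,i}\triangleq\varphi_{c,i}-q_c-\gamma t.$$

*(a) All potentials satisfy $|\mathcal L_v\varphi|\le M$. The residual labels have total mass at most $\lambda$. Moreover, $\lambda\le1/8$ and $M\lambda\le\gamma/8$.*

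*(b) The sets $Q_c$ are disjoint and lie in $\operatorname{int}\Delta\times\mathbb T^d$, and $q_c=0$ on $\{t_*\}\times\operatorname{supp}\mu_{c,i}$.*

*(c) Call a competitor $(t,\nu)$ close if $\sum_{c,i}\nu_{c,i}\{x:(t,x)\notin Q_c\}\le\lambda$. For a close competitor and $(t,x)\in Q_c$,*
$$\mathcal L_{v_{c,i}}z_{c,i}(t,x,\bar\nu)\ge0.\tag{5}$$
*If $\nabla z_{c,i}$ vanishes somewhere in $Q_c$, then (5) holds with any $v\in V$ in place of $v_{c,i}$.*

*Proof.* Take a contact and $k$ maps $v_i$ for which the sum in (4) is positive, and denote this sum by $9\gamma$. Let $M_0$ bound all $|\partial_t\varphi_l|+R\|\nabla\varphi_l\|$. Let $\mathcal W$ consist of the functions $\varphi+a(t-t_*)$ with $\varphi\in\operatorname{co}\{\varphi_l\}$ and $|a|\le2M_0$. On $\mathcal W$ we have $|\mathcal L_v\varphi|\le M\triangleq3M_0$.

Since $\mathcal W$ is compact in $C^1$, there is $r>0$ with this property: for $\varphi\in\mathcal W$, the number $\mathcal L_v\varphi(t,x,m)$ changes by at most $\gamma$ when each of $t,x,m,v$ moves by at most $r$. Fix $\lambda$ satisfying the inequalities in (a) and $\lambda d\le r^2/2$.

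Partition $\mathbb T^d$ into finitely many Borel sets of diameter at most $r/4$. We require that on each set every density $d\mu_l/dm_*$ oscillates by at most $\lambda/(2\,\#I)$, and every $v_i$ has range of diameter at most $r$. In these sets choose nonempty compact subsets $K_c$ of total $m_*$-measure at least $1-\lambda/2$. Let $a_{c,l}\triangleq\inf_{K_c}d\mu_l/dm_*$.

Split $\mu_l$ into the pieces $a_{c,l}m_*|_{K_c}$ and a remainder. The remainders are the residual labels, and their total mass is at most $\lambda$. For each $c$, merge the pieces of color $i$ into a label $(c,i)$.

Pick $x_c\in K_c$ and set
$$v_{c,i}\triangleq v_i(x_c),\qquad G_{c,i}\triangleq\mathcal L_{v_{c,i}}\varphi_{c,i}(t_*,x_c,m_*).$$
By the concavity of $\mathcal L_v$ and the choice of $r$,
$$\sum|\mu_{c,i}|G_{c,i}\ge9\gamma-\gamma-M\lambda\ge7\gamma.$$
Rebalance the main labels so that every $G_{c,i}$ becomes equal to their weighted mean. The potentials stay in $\mathcal W$, and now $G_{c,i}\ge7\gamma$. This proves (a).

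Let $q_c\ge0$ be smooth with zero set $\{t_*\}\times K_c$. Its derivatives vanish on that set. For small $\rho$, (b) holds, and on $Q_c$ we have
$$|t-t_*|\le r,\qquad\|x-x_c\|\le r/2,\qquad|\partial_tq_c|+R\|\nabla q_c\|\le\gamma.$$
Coupling a close competitor with $\mu$ label by label gives $W_2^2(\bar\nu,m_*)\le(3r/4)^2+2\lambda\cdot d/4\le r^2$.

Consider the set where $(t,x)\in Q_c$ and $W_2(m,m_*)\le r$. There $\mathcal L_vz_{c,i}$ is within $2\gamma$ of the constant $\mathcal L_v\varphi_{c,i}(t_*,x_c,m_*)-\gamma$. Hence $\mathcal L_{v_{c,i}}z_{c,i}\ge4\gamma$ on this set, and each $\mathcal L_vz_{c,i}$ oscillates on it by at most $4\gamma$. At a zero of $\nabla z_{c,i}$ the number $\mathcal L_vz_{c,i}$ does not depend on $v$. Both statements in (c) follow. ∎

The next lemma is the only place in Sections 4–6 where the viscosity inequality is used directly. The test function is the entropic regularization of a semi-discrete transport cost; see [17].

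**Lemma 2.** *Property $(\mathrm C_1)$ holds.*

*Proof.* Otherwise apply Lemma 1, omitting the color from the notation. Put $\hat\varphi_c\triangleq\varphi_c-q_c=z_c+\gamma t$ for main labels and $\hat\varphi_l\triangleq\varphi_l$ for residual labels. We may assume that all masses are positive. For $\varepsilon>0$ define
$$\Phi(t,m)\triangleq\min_{a\in\mathbb R^I}\Big\{\varepsilon\int\log\sum_le^{(\hat\varphi_l(t,x)+a_l)/\varepsilon}\,m(dx)-\sum_la_l|\mu_l|\Big\}.$$
The expression in braces does not change when a constant is added to all $a_l$. On $\{\sum a_l=0\}$ it is strictly convex, and coercive uniformly in $(t,m)$. Thus it has a unique minimizer there, which is continuous in $(t,m)$.

For this minimizer let $\kappa_l(x)$ be proportional to $e^{(\hat\varphi_l+a_l)/\varepsilon}$, with $\sum_l\kappa_l=1$, and put $\nu_l\triangleq\kappa_lm$. The first order condition gives $|\nu_l|=|\mu_l|$. By the envelope theorem, $\Phi$ is a test function on $\Delta\times\mathcal P$, and
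$$\partial_t\Phi=\sum_l\int\partial_t\hat\varphi_l\,d\nu_l,\qquad D_m\Phi=\sum_l\kappa_l\nabla\hat\varphi_l.$$
Furthermore,
$$\Phi(t,m)=\sum_l\int(\hat\varphi_l-\varepsilon\log\kappa_l)\,d\nu_l\le\sum_l\int\hat\varphi_l\,d\nu_l+\varepsilon\log\#I,$$
while $\Phi(t_*,m_*)\ge\sum_l\int\varphi_l(t_*,\cdot)\,d\mu_l$.

Let $(t,m)$ minimize $\psi-\Phi$ on $\Delta\times\mathcal P$. The last two inequalities and $J(t,\nu)\ge J(t_*,\mu)$ give
$$\sum_c\int q_c(t,\cdot)\,d\nu_c\le\varepsilon\log\#I.$$
Hence the mass of the main labels outside their sets $Q_c$ tends to zero with $\varepsilon$. For small $\varepsilon$ the competitor $(t,\nu)$ is close and $t$ is interior.

Let $v(x)\triangleq v_c$ when $(t,x)\in Q_c$, and let $v$ be constant elsewhere. Since $H\ge H_v$ and $H_v$ is concave, (5) yields
$$0\ge\mathcal E\Phi(t,m)\ge\sum_l\int\mathcal L_{v(x)}\hat\varphi_l\,d\nu_l\ge\gamma(1-\lambda)-M\lambda-o(1).$$
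This contradicts (a) as $\varepsilon\to0$. ∎

## 5. Staircase potentials

This section proves the induction step.

**Proposition 2.** *If $\psi$ satisfies (R) or $d=1$, then $(\mathrm C_k)$ implies $(\mathrm C_{k+1})$.*

The idea is to make two colors share one control. By (3), we may compose their potentials with staircases. An agent on a flat part of its staircase does not care which control it receives. A conflict occurs only at a point where both colors are on rising parts. We divide one color into many groups with disjoint rising parts, and show that only boundedly many groups can be in serious conflict. Condition (R) makes the contribution of each group negligible.

Assume throughout the section that $(\mathrm C_k)$ holds and $(\mathrm C_{k+1})$ fails. Take the contact of Lemma 1, with colors $0,\dots,k$. Put
$$J_*\triangleq J(t_*,\mu),\qquad\varepsilon\triangleq\lambda\rho/5.$$
These objects stay fixed.

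Call a cell $c$ *critical* if both labels $(c,0)$ and $(c,1)$ are present and neither $\nabla z_{c,0}$ nor $\nabla z_{c,1}$ vanishes in $Q_c$. In every other cell, Lemma 1(c) allows us to assume $v_{c,0}=v_{c,1}$.

By compactness there is a constant $C_0$ with the following property. Let $c$ be critical, $z\in\{z_{c,0},z_{c,1}\}$, $(t,x)\in Q_c$, and let $h>0$ be small. Then
$$z\Big(t',\,x+C_0h\frac{\nabla z(t,x)}{\|\nabla z(t,x)\|}\Big)\ge z(t,x)+h\qquad\text{for }|t'-t|\le h.\tag{6}$$

### 5.1. Replacing the potentials

Split each main label into finitely many equal parts, called *groups*. A group $b$ inherits the cell $c$ and the functions $\varphi_b,z_b$ of its label. Assign to it a nondecreasing function $\chi_b\in C^1(\mathbb R)$ with $|\chi_b(s)-s|\le2\varepsilon$. Put
$$\varphi_b^+\triangleq\chi_b(z_b)+\gamma t,\qquad\varphi_b^-\triangleq\varphi_b-\rho.$$
Let $\tilde J$ be the functional $J$ with each $\varphi_b$ replaced by $\max(\varphi_b^+,\varphi_b^-)$. The residual labels are unchanged. The function
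$$e(t)\triangleq\min_\nu\tilde J(t,\nu)$$
is continuous on $\Delta$. For a minimizer $\nu$ at time $t$, let $\nu_b^+$ be the restriction of $\nu_b$ to $\{\varphi_b^+\ge\varphi_b^-\}$, and let $\nu_b^-\triangleq\nu_b-\nu_b^+$.

Since $|\varphi_b^+-(\varphi_b-q_c)|\le2\varepsilon\le\rho$, we have
$$e(t_*)\le J_*+2\varepsilon,\qquad\{t\}\times\operatorname{supp}\nu_b^+\subset Q_c.\tag{7}$$

**Lemma 3.** *Let $e(t)\le J_*+3\varepsilon$, and let $\nu$ be a minimizer at time $t$. Then $t\in\operatorname{int}\Delta$.*

*Suppose also that $\theta\in C^1$ and that $e-\theta$ has a local minimum at $t$. Then the measures $\nu_b^\pm$ with potentials $\varphi_b^\pm+\theta$, together with the residual measures $\nu_l$ with potentials $\varphi_l+\theta$, form a contact at $t$. For any Borel sets $A_c\subset\mathbb T^d$,*
$$\theta'(t)+\frac\gamma2\le M'\sum_{c\ \mathrm{critical}}\Big[\sum_{b\in(c,0)}\int_{\mathbb T^d\setminus A_c}\chi_b'(z_b)\,d\nu_b^++\sum_{b\in(c,1)}\int_{A_c}\chi_b'(z_b)\,d\nu_b^+\Big].\tag{8}$$
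*Here $M'\triangleq\max|\mathcal L_vz_{c,i}|$ does not depend on the groups or on the functions $\chi_b$.*

*Proof.* From $\varphi_b^+\le\varphi_b+2\varepsilon$ we get
$$J_*+3\varepsilon\ge\tilde J(t,\nu)\ge J_*-2\varepsilon+\rho\sum_b|\nu_b^-|.$$
Hence $\sum_b|\nu_b^-|\le\lambda$. By (7), the competitor is close and $t$ is interior.

The contact property holds on a small interval around $t$. Indeed, each of $\varphi_b^\pm$ is at most their maximum, with equality $\nu_b^\pm$-a.e. at time $t$.

For $(t,x)\in Q_c$, let a color $i\ge2$ use the control $v_{c,i}$. Let colors $0$ and $1$ both use $v_{c,0}$ if $c$ is critical and $x\in A_c$, and $v_{c,1}$ otherwise. Extend these $k$ maps by a constant outside the sets $Q_c$, and give one of them to the residual labels. By $(\mathrm C_k)$, (3) and Lemma 1(a),
$$0\ge\theta'(t)+\gamma(1-2\lambda)-2\lambda M+\sum_b\int\chi_b'(z_b)\,\mathcal L_{v_b(x)}z_b\,d\nu_b^+,$$
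where $v_b$ is the map used by the group $b$. We have $\gamma(1-2\lambda)-2\lambda M\ge\gamma/2$. By (5), the integrand is nonnegative wherever a group receives its own control $v_{c,i}$. Elsewhere it is at least $-M'\chi_b'(z_b)$. This is (8). ∎

For $a\in[0,\varepsilon)$ and $h\in(0,\varepsilon]$, define the *staircase* $\chi^{a,h}$ by
$$\chi^{a,h}(a+n\varepsilon+s)\triangleq\varepsilon\big(n+\sigma(s/h)\big),\qquad n\in\mathbb Z,\quad s\in[0,\varepsilon].$$
It is an admissible choice of $\chi_b$. Its *risers* are the open intervals $(a+n\varepsilon,\,a+n\varepsilon+h)$. Its *depth* $D$ is the function equal to $1-\sigma(s/h)$ at a point $a+n\varepsilon+s$ of a riser, and to zero off the risers. Writing $\chi=\chi^{a,h}$, we have
$$0\le\chi'\le\frac{\pi\varepsilon}h\sqrt D,\qquad\chi+\varepsilon D\in\varepsilon\mathbb Z.\tag{9}$$
Moreover,
$$\chi(s')\ge\chi(s)+\varepsilon D(s)\tag{10}$$
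whenever $s'\ge s+h$, and whenever $s$ lies in a riser and $s'$ lies to the right of that riser.

Below, only the colors $0$ and $1$ in critical cells receive staircases. Every other main label is a single group with $\chi_b(s)=s$.

### 5.2. Proof of Proposition 2 under condition (R)

Take an integer $N$, put $h\triangleq\varepsilon/N$, and take $\delta\in(0,1)$ and a small $h'>0$. In each critical cell:

- the label $(c,0)$ is one group, with staircase $\chi^{0,h'}$;
- the label $(c,1)$ is split into $N$ groups, with staircases $\chi^{jh,h}$, $j=0,\dots,N-1$.

The risers of these $N$ staircases are pairwise disjoint.

Let $(t,\nu)$ minimize $\tilde J$. By (7), Lemma 3 applies with $\theta=0$. We suppress $t$, and write $D_b(x)$ for the depth of $\chi_b$ at $z_b(x)$.

*Step 1: a small mass contributes little.* Let the staircase of $b$ have risers of width $\ell\in\{h,h'\}$. Let $\nu'\le\nu_b^+$ be a measure with $|\nu'|\le\ell/\varepsilon$. Move $\nu'$ as in (6), with $\ell$ in place of $h$. By (10), the integral of the potential grows by at least $\varepsilon\int D_b\,d\nu'$. The contact property therefore gives
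$$\varepsilon\int D_b\,d\nu'\le\Omega_\psi(C_1\ell),\qquad C_1\triangleq\max(C_0,1/\varepsilon).\tag{11}$$
By (9) and the Cauchy–Schwarz inequality,
$$\int\chi_b'(z_b)\,d\nu'\le\frac{\pi\varepsilon}\ell\Big(\frac\ell\varepsilon\Big)^{1/2}\Big(\frac{\Omega_\psi(C_1\ell)}\varepsilon\Big)^{1/2}=\pi\Big(\frac{\Omega_\psi(C_1\ell)}\ell\Big)^{1/2}\triangleq E(\ell).\tag{12}$$
Condition (R) says that $E(\ell)\to0$ as $\ell\to0$.

*Step 2: color 0.* Fix a critical cell $c$, and let $b_0$ be its group of color $0$. Put
$$A_c\triangleq\{x\in\operatorname{supp}\nu_{b_0}^+:D_{b_0}(x)\le\delta\}.$$
Suppose that $\nu_{b_0}^+\{D_{b_0}>\delta\}>h'/\varepsilon$. Applying (11) to a part of this mass of size exactly $h'/\varepsilon$, we get $\delta h'\le\Omega_\psi(C_1h')$. By (R), this is false when $h'$ is small in terms of $\delta$. For such $h'$, (12) gives
$$\int_{\mathbb T^d\setminus A_c}\chi_{b_0}'(z_{b_0})\,d\nu_{b_0}^+\le E(h').\tag{13}$$

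*Step 3: color 1.* By (9), $A_c$ is the union of the sets
$$A_{c,n}\triangleq\{x\in A_c:(n-\delta)\varepsilon\le\chi_{b_0}(z_{b_0}(x))\le n\varepsilon\},\qquad n\in\mathbb Z.$$
At most $n_0$ of them are nonempty, where $n_0$ depends only on $\varepsilon$ and $\max|z_{c,0}|$.

Call a group $b$ of the label $(c,1)$ *exposed at level $n$* if some $x\in A_{c,n}\cap\operatorname{supp}\nu_b^+$ has $D_b(x)>\delta$. We claim that at most one group is exposed at each level.

Suppose that two groups $b\ne b'$ are exposed at level $n$, at points $x$ and $y$. Then $z_{c,1}(x)$ and $z_{c,1}(y)$ lie in disjoint risers. We may assume $z_{c,1}(x)<z_{c,1}(y)$. By (10),
$$\varphi_b^+(y)-\varphi_b^+(x)>\varepsilon\delta.$$
Since $x,y\in A_{c,n}$, we also have
$$\varphi_{b_0}^+(y)-\varphi_{b_0}^+(x)\le\varepsilon\delta.$$
Now $x\in\operatorname{supp}\nu_b^+$ and $y\in\operatorname{supp}\nu_{b_0}^+$. Exchange the labels of a small mass of $\nu_b^+$ near $x$ and of an equal mass of $\nu_{b_0}^+$ near $y$. This preserves $\bar\nu$ and the masses of the labels, and it strictly increases the sum of the integrals of the potentials. That contradicts the contact property, and the claim follows.

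Each group of the label $(c,1)$ has mass at most $1/N=h/\varepsilon$, so (12) applies to the whole of $\nu_b^+$. We use this for the at most $n_0$ exposed groups. For every other group, $D_b\le\delta$ holds $\nu_b^+$-a.e. on $A_c$, and we use (9). Thus
$$\sum_{b\in(c,1)}\int_{A_c}\chi_b'(z_b)\,d\nu_b^+\le n_0E(h)+\pi N\sqrt\delta.\tag{14}$$

Substituting (13) and (14) into (8), we obtain
$$\gamma/2\le C\big(E(\varepsilon/N)+N\sqrt\delta+E(h')\big),$$
where $C$ does not depend on $N,\delta,h'$. Choose first $N$ large, then $\delta$ small, then $h'$ small. This gives a contradiction. ∎

### 5.3. Proof of Proposition 2 for $d=1$

For a critical cell, $(t,x)\mapsto(z_{c,0},z_{c,1})$ is a $C^1$ map between two-dimensional manifolds. By Sard's theorem, we can choose $a_0,a_1\in[0,\varepsilon)$ so that all points of $(a_0,a_1)+\varepsilon\mathbb Z^2$ are regular values of all these maps. Their preimages in the compact sets $Q_c$ form a finite set. Let $Z$ be its projection to the time axis.

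In each critical cell, let $(c,i)$, $i=0,1$, be one group with staircase $\chi^{a_i,h}$. Denote the resulting function $e$ by $e_h$.

The family $(e_h)$ is equicontinuous. To see this, take a minimizer at time $t$ and a nearby time $t'$. Move the measures $\nu_b^+$ that carry staircases as in (6), with $|t'-t|$ in place of $h$. The values $\chi_b(z_b)$ do not decrease. All other terms of the potentials are Lipschitz in time uniformly in $h$, and $\psi$ is uniformly continuous. This bounds $e_h(t')-e_h(t)$ by a modulus independent of $h$.

Let $e_0$ be a uniform limit of $e_h$ along a sequence $h\to0$, and let $t_1$ minimize $e_0$. By (7) and Lemma 3, $e_0(t_1)\le J_*+2\varepsilon$ and $t_1$ is interior. Choose $t_3>t_1$ such that $e_0<J_*+3\varepsilon$ on $[t_1,t_3]$ and $(t_1,t_3]\cap Z=\varnothing$. Fix $t_2\in(t_1,t_3)$.

By compactness, for small $h$ no point of $Q_c$ with $t\in[t_2,t_3]$ is on a riser for both colors. Let $A_c$ be the set of $x$ for which $z_{c,0}(t,x)$ is on a riser. Then the right-hand side of (8) vanishes. By (M),
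$$e_h(t_3)\le e_h(t_2)-\gamma(t_3-t_2)/2.$$
Let $h\to0$ along the sequence, and then let $t_2\downarrow t_1$. We get $e_0(t_3)<e_0(t_1)$, a contradiction. ∎

## 6. Proof of Theorem 1. Sufficiency

Replacing $\psi$ by $-\psi$ and interchanging the players replaces $H(p)$ by $-H(-p)$. Hence it is enough to treat supersolutions and $u$-stability, here and in Section 7.

Let $\psi$ be a viscosity supersolution, and assume (R) or $d=1$. By Lemma 2 and Proposition 2, $(\mathrm C_k)$ holds for all $k$. We verify the criterion of Theorem B by penalizing the distance to a tube, as in the finite dimensional theory [20]. Let $\omega$ be a bounded nondecreasing modulus of continuity of $\psi$ in $W_2$.

*Step 1: finitely many initial states.* Fix $s<T$ and $\beta=\sum_l\pi_l\delta_{(y_l,v_l)}$, with first marginal $m_0$. For $\tau>0$ put
$$\varpi_\tau\triangleq\varpi(\tau)+2L(R+1)\tau.$$
Let $\tau$ be so small that $s+\tau\le T$, $\varpi_\tau\le1$ and $(R+1)\tau\le1/8$. These conditions do not involve $\beta$. Set
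$$F^l\triangleq F_2(s,y_l,m_0,v_l)+\mathbb B_{\varpi_\tau}.$$
We claim that there are measures $\nu_l$ such that
$$|\nu_l|=\pi_l,\qquad\operatorname{supp}\nu_l\subset y_l+\tau F^l,\qquad\psi(s+\tau,\bar\nu)\le\psi(s,m_0).\tag{15}$$

For $t\in[s,s+\tau]$ and $K>0$ define
$$\varrho_l(t,x)\triangleq\operatorname{dist}\big(x,\,y_l+(t-s)F^l\big),\qquad\varphi_l\triangleq-K\sigma(4\varrho_l).$$
The set $\{\varrho_l\le1/4\}$ lies in a Euclidean chart around $y_l$, and $F^l$ is convex. Hence $\varphi_l$ is $C^1$ for $t>s$. Where $0<\varrho_l<1/4$, the vector $n\triangleq\nabla\varrho_l$ has unit length and $\partial_t\varrho_l=-\max_{w\in F^l}\langle n,w\rangle$.

Let $e_K(t)$ be the minimum of $\psi(t,\bar\nu)-\sum_l\int\varphi_l\,d\nu_l$ over $|\nu_l|=\pi_l$. For a minimizer put $\varrho^2\triangleq\sum_l\int\varrho_l^2\,d\nu_l$. Compare it with its projection onto the sets $y_l+(t-s)F^l$. Since $\sigma(4\varrho_l)\ge c_d\varrho_l^2$ for a constant $c_d>0$, we get $c_dK\varrho^2\le\omega(\varrho)$. Thus $K\varrho^2\le\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$ and $\epsilon_K$ does not depend on $t$.

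We have $\|x-y_l\|\le(R+1)\tau+\varrho_l$ and $W_2(\bar\nu,m_0)\le(R+1)\tau+\varrho$. By the choice of $\varpi_\tau$,
$$\mathcal L_{v_l}\varphi_l(t,x,\bar\nu)=4K\sigma'(4\varrho_l)\Big[\max_{w\in F^l}\langle n,w\rangle-\max_u\langle n,f(t,x,\bar\nu,u,v_l)\rangle\Big]\ge-8\pi^2LK\varrho_l(\varrho_l+\varrho).$$
Outside $\{0<\varrho_l<1/4\}$ the left-hand side is zero, so the lower bound holds everywhere.

If $e_K-\theta$ has a local minimum at $t\in(s,s+\tau)$, then a minimizer $\nu$ and the potentials $\varphi_l+\theta$ form a contact. Inequality (4) gives $\theta'(t)\le16\pi^2L\epsilon_K$. By (M) and $e_K(s)\le\psi(s,m_0)$,
$$e_K(s+\tau)\le\psi(s,m_0)+16\pi^2L\epsilon_K\tau.$$
As $K\to\infty$, any limit point of the minimizers at time $s+\tau$ satisfies (15).

*Step 2: general $\beta$.* Let $\beta$ have first marginal $m$. Given a small $\tau$, choose a Borel map $(x,v)\mapsto(y_l,v_l)$ with finitely many values, and apply Step 1 to the image of $\beta$. Take the map so close to the identity that
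$$\omega(\sup\|x-y_l\|)\le\tau^2,\qquad F_2(s,y_l,m_0,v_l)\subset F_2(s,x,m,v)+\mathbb B_\tau.$$
Draw $(x,v)$ from $\beta$. Given its label $l$, draw $w\in F^l$ so that $y_l+\tau w\sim\nu_l/\pi_l$. Let $\eta_\tau$ be the law of $(x,v,w)$. It is a probability on $\mathbb T^d\times V\times\mathbb B_{R+1}$, and
$$\psi(s+\tau,\Theta^\tau{}_\#\eta_\tau)\le\psi(s,m)+2\tau^2,\qquad\operatorname{dist}(w,F_2(s,x,m,v))\le\varpi_\tau+\tau\quad\eta_\tau\text{-a.e.}$$
A convergent sequence $\eta_{\tau_n}$ with $\tau_n\downarrow0$ satisfies the assumptions of Theorem B with $c=R+1$. Therefore $\psi$ is $u$-stable. ∎

## 7. Proof of Theorem 1. Necessity

This part uses only continuity. Let $\psi$ be $u$-stable, and let $\psi-\Phi$ have a local minimum at $(s,m)$, with $0<s<T$. Put $p(x)\triangleq D_m\Phi(s,m,x)$. Choose a Borel map $v(\cdot)$ with $H_{v(x)}(s,x,m,p(x))=H(s,x,m,p(x))$.

Apply Definition 1 to $\beta=(\mathrm{id},v)_\#m$ and $r=s+\tau$. By the uniform continuity of $f$,
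$$\langle p(x(s)),\,x(s+\tau)-x(s)\rangle\ge\tau H(s,x(s),m,p(x(s)))-o(\tau)$$
almost surely, with a uniform remainder. For small $\tau$, (2) now gives
$$0\ge\psi(s+\tau,m(s+\tau))-\psi(s,m)\ge\Phi(s+\tau,m(s+\tau))-\Phi(s,m)\ge\tau\,\mathcal E\Phi(s,m)-o(\tau).$$
Hence $\mathcal E\Phi(s,m)\le0$. ∎

In particular, $\Gamma$ is always a viscosity solution.

*Proof of Corollary 1.* Statements 1 and 3 follow from Theorems 1 and A. For statement 2 it remains to check that $\Gamma$ satisfies (R).

We use the extremal shift estimate [1, Lemma 2]. Given $m,m'$ and a time step $\tau$, it provides a distribution of constant controls of the first player at $m$, and one of the second player at $m'$. Whatever the replies, the squared $W_2$-distance between the two flows after the step is at most $(1+4L\tau)W_2^2(m,m')+o(\tau)$, with a uniform remainder.

By $v$- and $u$-stability, the replies can be chosen so that $\Gamma$ does not decrease over the step along the first flow and does not increase along the second. Iterate up to time $T$ and let $\tau\to0$. If $\omega_g$ is a continuous nondecreasing modulus of $g$, we get
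$$\Gamma(t,m)-\Gamma(t,m')\le\omega_g\big(e^{2LT}W_2(m,m')\big).$$
Thus $\Gamma$ has a modulus $o(r^{2/3})$ whenever $g$ does. ∎

## 8. Proof of Theorem 2

Now $H=H(p)$, and $H(p)\le-c_0\|p\|$ for some $c_0>0$. In such a game the first player can gather a small cloud of agents into an atom, and smooth tests do not detect that the second player can split it again. We turn this into a supersolution that is smaller than the value at a Dirac mass.

On $[0,T]\times\mathcal P$ we use the metric $\mathsf d((t,m),(t',m'))\triangleq|t-t'|+d_P(m,m')$. In this section "Lipschitz" refers to $\mathsf d$ unless stated otherwise. By (1), test functions are Lipschitz. We first adapt Perron's method [14] so that it preserves the Lipschitz constant.

**Lemma 4.** *Let $\underline\psi\le\overline\psi$ be a Lipschitz subsolution and a Lipschitz supersolution. Then there is a Lipschitz viscosity solution between them.*

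*Proof.* Let $B$ be a common Lipschitz constant. Let $\mathcal S$ be the family of $B$-Lipschitz supersolutions that are not smaller than $\underline\psi$, and put $\psi\triangleq\inf\mathcal S$. By compactness and equicontinuity, $\psi$ is a uniform limit of finite minima of elements of $\mathcal S$. Hence $\psi\in\mathcal S$, and $\psi\le\overline\psi$.

Suppose that $\psi$ is not a subsolution. Then there are a test function $\Phi$ and a point $\zeta_0\in(0,T)\times\mathcal P$ such that $\psi-\Phi$ has a strict local maximum, equal to zero, at $\zeta_0$, and $\mathcal E\Phi(\zeta_0)<0$. We have $\psi(\zeta_0)>\underline\psi(\zeta_0)$, since otherwise $\Phi$ would touch $\underline\psi$ from above.

Choose a compact neighborhood $O\subset(0,T)\times\mathcal P$ of $\zeta_0$ and a number $\epsilon>0$ such that
$$\mathcal E\Phi<0\ \text{ and }\ \Phi-\epsilon\ge\underline\psi\ \text{ on }O,\qquad\Phi-\epsilon\ge\psi\ \text{ on }\partial O.$$
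Define
$$\phi(\zeta)\triangleq\min_{\zeta'\in O}\big[\Phi(\zeta')-\epsilon+B\,\mathsf d(\zeta,\zeta')\big].$$
This function is $B$-Lipschitz, $\phi\ge\underline\psi$, and $\phi(\zeta_0)<\psi(\zeta_0)$. We obtain a contradiction by showing that $\min(\psi,\phi)$ is a supersolution.

Let a test function $\Psi$ touch $\min(\psi,\phi)$ from below at $\zeta=(t,m)$, with $0<t<T$. If $\psi(\zeta)\le\phi(\zeta)$, then $\Psi$ touches $\psi$ and $\mathcal E\Psi(\zeta)\le0$. Otherwise a minimizer $\zeta'=(t',m')$ in the definition of $\phi(\zeta)$ satisfies
$$\Phi(\zeta')-\epsilon<\psi(\zeta)-B\,\mathsf d(\zeta,\zeta')\le\psi(\zeta').$$
Hence $\zeta'$ is interior to $O$.

Let $(X,X')$ realize $d_P(m,m')$. Adding the same number to $t$ and $t'$, and the same bounded random vector to $X$ and $X'$, does not increase $\mathsf d(\zeta,\zeta')$. Thus $\Phi(\zeta')-\Psi(\zeta)$ is locally minimal under these variations. By (2),
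$$\partial_t\Psi(\zeta)=\partial_t\Phi(\zeta'),\qquad D_m\Psi(\zeta,X)=D_m\Phi(\zeta',X')\ \text{ a.s.}$$
Since $H$ depends only on $p$, we get $\mathcal E\Psi(\zeta)=\mathcal E\Phi(\zeta')<0$. ∎

The next lemma extends a supersolution of the one-agent equation to the space of probabilities.

**Lemma 5.** *Let $\varphi\in C^1([0,T]\times\mathbb T^d)$ satisfy $\partial_t\varphi+H(\nabla\varphi)\le0$, and let $A>0$ satisfy $c_0A\ge\max|\partial_t\varphi|$. Then*
$$\psi_A(t,m)\triangleq\min_{y\in\mathbb T^d,\ r\ge0}\big[\varphi(t,y)+Ar+A\,m\{x:\|x-y\|>r\}\big]$$
*is a Lipschitz viscosity supersolution.*

*Proof.* The minimum is attained by lower semicontinuity. Replacing $r$ by $r+d_P(m,m')$ shows that $\psi_A(t,m')\le\psi_A(t,m)+2A\,d_P(m,m')$. Lipschitz continuity in $t$ is clear.

Let $\Psi$ touch $\psi_A$ from below at $(t,m)$, with $0<t<T$. Let $(y,r)$ be a minimizer, and put $p(x)\triangleq D_m\Psi(t,m,x)$. The bracket minus $\Psi$ is locally minimal in $(t,m,y,r)$. We apply (2) to three variations.

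- Varying $t$ gives $\partial_t\Psi=\partial_t\varphi(t,y)$.
- Translating $y$ and $m$ together gives $\int p\,dm=\nabla\varphi(t,y)$.
- Moving the agents with $\|x-y\|>r$ cannot increase the bracket. Hence $p=0$ $m$-a.e. on this set.

If $r=0$, then $m(\{y\})p(y)=\nabla\varphi(t,y)$. By homogeneity, $\mathcal E\Psi=\partial_t\varphi+H(\nabla\varphi)\le0$.

If $r>0$, write each $x$ with $\|x-y\|\le r$ as $y+\xi(x)$, where $\xi$ is Borel and $\|\xi\|\le r$. Move such $x$ to $x-s\xi(x)$ and replace $r$ by $(1-s)r$. The bracket decreases by at least $Ars$. Letting $s\downarrow0$, we get
$$\int_{\|x-y\|\le r}\langle p,\xi\rangle\,dm\ge Ar.$$
Hence $\int\|p\|\,dm\ge A$, and $\mathcal E\Psi\le\partial_t\varphi-c_0A\le0$. ∎

*Proof of Theorem 2.* Since $H$ is continuous and not concave, there are $p^1,p^2$ such that, with $\bar p\triangleq(p^1+p^2)/2$,
$$\bar H\triangleq\tfrac12\big(H(p^1)+H(p^2)\big)>H(\bar p).$$
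Choose smooth functions $\phi_1,\phi_2$ on $\mathbb T^d$ with $\phi_i(x)=\langle p^i,x\rangle$ on $\mathbb B_{1/4}$, and put $\bar\phi\triangleq(\phi_1+\phi_2)/2$. Let $\kappa$ be a smooth function supported in $\mathbb B_{1/4}$, with $0\le\kappa\le1$ and $\kappa(0)=1$. Since $H\le0$, we have $H(\nabla\bar\phi)\le H(\bar p)\kappa$. Therefore, for a large constant $C_2$, the function
$$\varphi(t,y)\triangleq\bar\phi(y)+(T-t)H(\bar p)\kappa(y)+C_2(T-t)^2$$
satisfies $\partial_t\varphi+H(\nabla\varphi)\le0$. Fix $\tau\in(0,T)$ with $R\tau\le1/4$, and $\epsilon>0$, such that
$$\varphi(T-\tau,0)=\tau H(\bar p)+C_2\tau^2<\tau\bar H-\epsilon.\tag{16}$$

The function
$$g_0(m)\triangleq\max\Big\{\int\phi_1\,d\mu_1+\int\phi_2\,d\mu_2:\ \mu_i\ge0,\ \mu_1+\mu_2=m,\ |\mu_1|=|\mu_2|=\tfrac12\Big\}$$
is $W_1$-Lipschitz, because a decomposition of $m$ can be transported along any plan. By the Stone–Weierstrass theorem there is a polynomial $g$ with $g_0-\epsilon\le g\le g_0$. This is our payoff.

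*A lower bound for the value.* Choose $v_i$ with $H_{v_i}(p^i)=H(p^i)$. Apply the $u$-stability of $\Gamma$ on $[T-\tau,T]$ to $\beta=\frac12(\delta_{(0,v_1)}+\delta_{(0,v_2)})$. An agent with the control $v_i$ stays in $\mathbb B_{1/4}$ and ends at a point where $\phi_i\ge\tau H(p^i)$. Hence
$$\Gamma(T-\tau,\delta_0)\ge g(m(T))\ge\tau\bar H-\epsilon.\tag{17}$$

*A smaller solution.* Let $L_g$ be a $W_1$-Lipschitz constant of $g$. Since $g(\delta_y)\le g_0(\delta_y)=\varphi(T,y)$, we have, for all $y$ and $r$,
$$g(m)\le\varphi(T,y)+L_g\big(r+\sqrt d\,m\{\|x-y\|>r\}\big).$$
Take $A\ge\sqrt d\,L_g$ large enough for Lemma 5. Then $\psi_A(T,\cdot)\ge g$.

For a large constant $C_3$, the function $\underline\psi\triangleq g-C_3(T-t)$ is a subsolution lying below $\psi_A$, and $g+C_3(T-t)$ is a supersolution. Apply Lemma 4 to $\underline\psi$ and
$$\overline\psi\triangleq\min\big(\psi_A,\ g+C_3(T-t)\big).$$
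We obtain a Lipschitz viscosity solution $\psi$ with $\psi(T,\cdot)=g$. By (16) and (17),
$$\psi(T-\tau,\delta_0)\le\varphi(T-\tau,0)<\Gamma(T-\tau,\delta_0).$$
The Hölder estimate follows from (1). ∎
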